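# Tracking Gibbs Distributions with One Separation Query per Round

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a random walk method that follows the exponential weights distribution on a convex body in $\mathbb R^n$ with one separation query and $\tilde O(n^2)$ arithmetic operations in every round. For learning rates up to $n^{-4/3}$, ignoring logarithmic factors, the tracking error can be made smaller than any prescribed inverse polynomial. The regret against a comparator at relative entropy $D$ from the prior is $\sqrt{TD/2}+\tilde O(n^{4/3}D)+1$.

## 1 Introduction

This paper concerns two problems: *following a slowly changing Gibbs distribution* and *learning its shape from few samples*.

The first was studied by Narayanan and Rakhlin [26] as a way of implementing mixture forecasters for linear costs. They make one step of the Dikin Walk per round, using a self-concordant barrier with parameter $\nu$. With learning rate $\eta$, the walk stays within $C\eta n^3\nu^2$ of its target in total variation, and their regret bound is $Cn^3\nu^2\sqrt{TD}$. The argument gives error $\eta/\gamma$ for a walk with spectral gap $\gamma$, and at best regret of order $\sqrt{TD/\gamma}$. A faster walk therefore reduces the factor in front of $\sqrt T$ without removing it.

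The second problem arises once the barrier is given up. A walk must then be told the covariance of its target. This covariance can change by a constant factor every $1/\eta$ rounds, and estimating it afresh takes at least $n$ samples.

We show that polylogarithmically many short trajectories per $1/\eta$ rounds are enough, for two reasons. First, since costs are bounded, only $\tilde O(k)$ directions of the covariance change appreciably in $k/\eta$ rounds. Second, averaging a trajectory over time preserves the directions in which the walk is too slow and suppresses the others. The resulting method has negligible tracking error, tolerates $\eta\approx n^{-4/3}$, and matches the leading term of the ideal forecaster's regret bound.

**Prior work:** The closest results are [26] and its journal version [27]. For polytopes, weighted Dikin walks are now known to mix in $\tilde O(n^2)$ steps [6, 21]. Inserting a gap of this order into the argument of [26] gives error $\tilde O(\eta n^2)$ and regret $\tilde O(n\sqrt{TD})$. Up to logarithms, our bounds are smaller wherever these are nontrivial, and they hold for all convex bodies. Online sampling for smooth unconstrained targets is treated in [16]. Deterministic barrier methods [1] also give low regret, but do not produce samples.

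Several of our tools are borrowed. Adapting a walk to its empirical covariance goes back to [10], rounding in stages appears in [11], and refreshing a matrix on several time scales is familiar from interior point methods [7]. The third moment bound in Lemma 3 is the strong self-concordance estimate of [15]. Reusing old samples by rejection is in the spirit of [8]. Our Markov chain is the proximal sampler [17, 5], and Lemma 6 is related to the thin-shell criterion of [14]. We implement the chain by a billiard [9]; reflected dynamics are also analyzed, in connection with rounding, in [18]. Our analysis of the billiard adapts the entropy method of J. Lu [20], which was applied to Hamiltonian Monte Carlo in [24, 25]. The contribution of this paper is the method of maintaining the metric (Lemmas 8–10) and the tracking theorem that follows from it.

## 2 Main Results

Let $\mathcal K\subset\mathbb R^n$ be a convex body with $\mathbb B\subset\mathcal K\subset\kappa\mathbb B$, where $\mathbb B$ is the unit ball. An oblivious adversary fixes affine costs $\ell_1,\dots,\ell_T:\mathcal K\to[0,1]$. On round $t$ the player chooses a random $X_t\in\mathcal K$ and then observes $\ell_t$. Put $L_t=\sum_{s\le t}\ell_s$ and let $\mu_t$ be the distribution on $\mathcal K$ with

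$$\frac{d\mu_t}{dx}\propto e^{-\eta L_t(x)}.\tag{1}$$

**Lemma 1** ([26, Lemma 1]). *If $X_t\sim\mu_{t-1}$ for all $t$ and $U\sim p_U$, then*

$$\mathbb E\sum_{t=1}^T\big(\ell_t(X_t)-\ell_t(U)\big)\le\eta^{-1}D(p_U\|\mu_0)+T\eta/8 .$$

Fix an accuracy $\varepsilon\in(0,1]$ and set

$$\Lambda=\lceil C_0\log(2nT\kappa/\varepsilon)\rceil,\qquad\delta=e^{-\Lambda}.$$

Throughout, $C$ and $c$ are positive absolute constants that may change between occurrences. The absolute constant $C_0$ is chosen last and is sufficiently large. The notation $\tilde O$ hides a factor $\Lambda^C$.

We make the following assumptions. The body is given by a separation oracle, which either confirms that a point lies in $\mathcal K$ or returns a separating hyperplane. Real arithmetic, elementary functions and scalar random draws have unit cost. The prior $\mu_0$ is uniform. In place of the warm start assumed in [26], the player begins with $8\Lambda+1$ independent samples from $\mu_0$ and a matrix $\hat\Sigma$ with $\operatorname{Cov}\mu_0\preceq\hat\Sigma\preceq2\operatorname{Cov}\mu_0$. These do not depend on the costs, and can be computed beforehand in polynomial time with arbitrarily small inverse-polynomial error [19].

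**Theorem 2.** *There is an absolute constant $C$ such that the following holds with $b=\lceil\Lambda^Cn^{4/3}\rceil$. Let $\eta\le1/b$. In every round, Algorithm 1 makes at most one separation query and $O(n^2+n\Lambda)$ arithmetic operations. The law $\sigma_{t-1}$ of its decision $X_t$ satisfies*

$$d_{TV}(\sigma_{t-1},\mu_{t-1})\le\varepsilon\qquad\text{for all }t\le T.$$

*In particular, given $D>0$, take $\varepsilon=1/T$ and $\eta=\min\{\sqrt{8D/T},1/b\}$. Then, whenever $D(p_U\|\mu_0)\le D$,*

$$\mathbb E\sum_{t=1}^T\big(\ell_t(X_t)-\ell_t(U)\big)\le\sqrt{TD/2}+bD+1.\tag{2}$$

*Proof.* The first part is Theorem 11. Since costs lie in $[0,1]$, the regret exceeds the bound of Lemma 1 by at most $T\varepsilon=1$. Finally, $D/\eta\le\sqrt{TD/8}+bD$ and $T\eta/8\le\sqrt{TD/8}$. $\square$

A few remarks are in order. If a barrier is available, its gradient and a membership test can replace the separation oracle. Then $\nu$ enters only inside the logarithm $\Lambda$. With a membership test alone, the theorem holds with $b=\tilde O(n^{7/3})$. Both variants are proved in Appendix A.4.

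With $q$ times as much work per round, $b$ becomes $\lceil b/q\rceil$. Thus $n$ queries and $\tilde O(n^3)$ operations per round, roughly the cost of forming and factoring one Hessian, allow $\eta\approx n^{-1/3}$.

Unlike the walk of [26], our method stores $O(\Lambda)$ matrices and points. We do not know whether the exponent $4/3$ is optimal.

## 3 Sampling with a time-varying metric

**Sketch of the Analysis.** We divide time into epochs of $b$ rounds. A few independent samples per epoch suffice to serve the next epoch by rejection. Each sample costs $\tilde O(n^{4/3})$ queries if the walk has a *good* metric (Corollary 7). A good metric may underestimate the variance, by a factor of about $n^{2/3}$ in one direction and by smaller factors in many. We maintain it by $O(\log n)$ background jobs. The job at level $j$ lasts $2^j$ epochs and repairs about $2^j$ directions. Section 3.1 states the building blocks, which are proved in Section 4 and the Appendix. Section 3.2 assembles them.

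### 3.1 Mixing and Averaging

An *exponential distribution* has density proportional to $e^{-\langle\theta,x\rangle}$ on $\mathcal K$. Each $\mu_t$ is of this form, with $|\theta|\le T$. The first lemma limits how fast its shape can change.

**Lemma 3.** *Consider two exponential distributions with parameters $\theta,\theta'$, means $m,m'$ and covariances $\Sigma,\Sigma'$. Suppose that $\langle\theta'-\theta,\cdot\rangle$ varies by at most $R$ on $\mathcal K$. Then*

*(a) at most $C\Lambda R$ eigenvalues of $\Sigma^{-1}\Sigma'$ exceed $e$;*

*(b) $\Sigma'+(m'-m)(m'-m)^\top\preceq C(1+R)^2\Sigma$;*

*(c) $\langle\theta',m\rangle\le\min_{\mathcal K}\langle\theta',\cdot\rangle+n+R$.*

Epoch $u\ge0$ consists of rounds $ub+1,\dots,(u+1)b$. Write $\mu^u=\mu_{ub}$, with mean $m_u$ and covariance $\Sigma_u$. This distribution is known when epoch $u$ begins. As $\eta b\le1$, Lemma 3 applies to $\mu^u$ and $\mu^{u'}$ with $R=|u-u'|$.

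Let $J=\lceil\log_2n\rceil$. For $r\ge1$ and $0\le j\le J$ define

$$\varphi(r)=\max\Big\{\frac{n^{2/3}}r,\sqrt{\frac nr}\Big\},\qquad z_j=24\,\varphi(2^j),\qquad w_j=\Big\lceil\min\Big\{n^{1/3},\sqrt{n/2^j}\Big\}\Big\rceil .$$

The $z_j$ decrease with $j$, and

$$8w_j\le z_j,\qquad z_J\le24,\qquad w_j\le2n^{1/3},\qquad n\le2^jw_jz_j.\tag{3}$$

Call a positive definite matrix $A$ **good at epoch $u$** if

- **(G1)** for each $j\le J$ there is an epoch $u_j\in[u-2^{j+2},u]$ with $\Sigma_{u_j}\preceq z_jA$;
- **(G2)** $A\preceq30\sum_{u'\in\mathcal U}\Sigma_{u'}$ for some list $\mathcal U$ of at most $3\Lambda$ epochs in $[u-8n,u]$.

Write $|x|_{A^{-1}}^2=x^\top A^{-1}x$.

**Lemma 4.** *Let $A$ be good at $u$, let $\theta$ be the parameter of $\mu^u$, and let $X\sim\mu^u$. The eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ of $A^{-1}\Sigma_u$ satisfy $\lambda_i\le C\Lambda\varphi(i)$. Moreover, there is a point $x_\circ$ with*

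$$x_\circ+\frac c\Lambda A^{1/2}\mathbb B\subset\mathcal K,\qquad\mathbb E|X-x_\circ|_{A^{-1}}\le C\Lambda n,\qquad\mathbb E|\langle\theta,X-x_\circ\rangle|\le Cn .$$

Given a distribution $\mu$ and a matrix $Q\succ0$, the *proximal chain* $P_Q$ moves from $x$ as follows. It draws $Y\sim N(x,Q)$, and then draws the next point from the distribution proportional to $\exp(-\frac12|x'-Y|^2_{Q^{-1}})\,\mu(dx')$. Since $P_Qf=\mathbb E[\mathbb E[f(X)\mid Y]\mid X]$, the operator $P_Q$ is self-adjoint on $L^2(\mu)$ with spectrum in $[0,1]$.

**Theorem 5.** *Let $\mu$ be exponential with $|\theta|\le T$, and let $X\sim\mu$. Suppose that $Q$, $\rho\le1$ and $M\ge n$ are given, with $\|Q\|,\|Q^{-1}\|,M/\rho\le e^{C\Lambda}$. Suppose that some (unknown) point $x_\circ$ satisfies*

$$x_\circ+\rho Q^{1/2}\mathbb B\subset\mathcal K,\qquad\mathbb E|X-x_\circ|_{Q^{-1}}\le M,\qquad\mathbb E|\langle\theta,X-x_\circ\rangle|\le M.$$

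*Then there is a procedure $\mathrm{Step}_Q$, making $\tilde O(M/\rho)$ queries, such that*

$$\int d_{TV}\big(\mathrm{Step}_Q(x),P_Q(x,\cdot)\big)\,d\mu(x)\le\delta^2 .$$

*Once $Q$ is factored, it uses $\tilde O(n^2M/\rho)$ operations.*

The next lemma gives a condition under which the chain forgets its starting point in total variation. We need this because future metrics are built from the samples.

**Lemma 6.** *Let $\mu$ be logconcave with covariance $\Sigma$, and suppose $\|Q^{-1/2}\Sigma Q^{-1/2}\|_F\le\Lambda^{-2}$. Then $\int d_{TV}(P_Q^k(x,\cdot),\mu)\,d\mu(x)\le\delta^2$ for $k\ge C\Lambda$.*

**Corollary 7.** *Let $A$ be good at $u$, and let the target be $\mu^u$. Then $\mathrm{Step}_A$ costs $\tilde O(n)$ queries. There is also a procedure $\mathrm{Sample}_A$, costing $\tilde O(n^{4/3})$ queries, with*

$$\int d_{TV}(\mathrm{Sample}_A(x),\mu^u)\,d\mu^u(x)\le\delta/e.$$

*Proof.* We have $\Sigma_0\succeq cn^{-2}I$, because $\mathbb B\subset\mathcal K\subset m_0+(n+1)\Sigma_0^{1/2}\mathbb B$ [4]. By Lemma 3(b), every $\Sigma_u$, and hence every good matrix, has eigenvalues in $[e^{-C\Lambda},e^{C\Lambda}]$. By Lemma 4 and Theorem 5, $\mathrm{Step}_{aA}$ costs $\tilde O(n\sqrt a)$ queries for $1\le a\le e^{C\Lambda}$.

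Since $\sum_i\varphi(i)^2\le Cn^{4/3}$, Lemma 6 applies to $Q=aA$ with $a=\Lambda^4n^{2/3}$. Let $\mathrm{Sample}_A$ make $C\Lambda$ such steps. The total error is at most $C\Lambda\delta^2\le\delta/e$. $\square$

The last building block is the main estimate. A single sample can have squared length of order $n$ in the metric $A$, which hides a direction of variance $n^{2/3}$. A time average retains such a direction and is much shorter.

**Lemma 8.** *Let $A$ be good at $u$ and let $1\le w\le2n^{1/3}$. Let $\bar X$ be the average of $w$ consecutive points of the stationary chain $P_A$ for $\mu^u$. Then*

$$\Sigma_u-wA\preceq\operatorname{Cov}\bar X\preceq\Sigma_u,\qquad\mathbb E|\bar X-m_u|^2_{A^{-1}}=\tilde O(n/w).$$

### 3.2 Tracking the metric and the distributions

For the target $\mu^u$, the procedure $\mathrm{Refine}_j(A)$ works as follows. Starting from two fresh samples, it forms two independent averages $\bar X,\bar X'$ as in Lemma 8, with $w=w_j$. It sets $d=(\bar X-\bar X')/\sqrt2$. Let $H=\tilde O(n/w_j)$ be a sufficiently large constant multiple of the bound in Lemma 8. If $|d|^2_{A^{-1}}>H$, the procedure replaces $d$ by $0$. It repeats this independently

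$$N_j=\lceil C\Lambda(1+16\Lambda H/z_j)\rceil$$

times and returns

$$\Delta=\frac4{z_jN_j}\sum_{i=1}^{N_j}d_id_i^\top.$$

By (3), $N_j=\tilde O(2^j)$.

---

**Algorithm 1**

**State:** matrices $A_0,\dots,A_J$, initially $\hat\Sigma$, and $A_{J+1}=0$; a seed point and a pool of $8\Lambda$ points, initially drawn from $\mu_0$.

At the start of epoch $u$, install the results of all jobs that are due, and launch the jobs below. They have target $\mu^u$. They draw every fresh sample as $\mathrm{Sample}_{A_0}(\text{seed})$, with the values that $A_0$ and the seed had at launch.

1. **Pool job**, due at epoch $u+1$. Draw a new pool and a new seed.
2. **Level $j$ job**, for each $j\le J$ such that $2^j$ divides $u$, due at epoch $u+2^j$. Set $A_+:=A_{j+1}$ and $E:=A_0$. Repeat $\Lambda$ times:
$$E:=\tfrac12E+\mathrm{Refine}_j(A_++E).$$
The new value of $A_j$ is $A_++E$.

**On round $t$**, let $\mu_s$ be the distribution from which the current pool was drawn. Accept each pool point $x$ independently with probability $e^{-\eta(L_{t-1}(x)-L_s(x))}$. Play the first accepted point, or $0$ if there is none.

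---

We first study the *ideal execution*. In it, every call to Sample returns an exact independent sample, and every step inside Refine is an exact step of the proximal chain.

**Lemma 9.** *In the ideal execution, if $A$ is good at $u$, then with probability at least $1-\delta$ the matrix $\Delta=\mathrm{Refine}_j(A)$ satisfies*

$$\Sigma_u\preceq z_j\big(\tfrac12A+\Delta\big),\qquad\Delta\preceq\Sigma_u+\frac1{4\Lambda}A.\tag{4}$$

*Proof.* Drop the subscripts $u$ and $j$. Before truncation, $\mathbb Edd^\top=\operatorname{Cov}\bar X$. Jensen's inequality and logconcavity give $\mathbb E\langle a,d\rangle^4\le C(a^\top\Sigma a)^2$ for every $a$. By Markov's inequality and the choice of $H$, truncation has probability at most a small constant. By Cauchy–Schwarz, it therefore removes at most $\Sigma/2$ from the second moment. Thus the second moment $S$ of the truncated vector satisfies

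$$\tfrac12\Sigma-wA\preceq S\preceq\Sigma.$$

Let $\tau=z/(16\Lambda)$. After conjugation by $(S+\tau A)^{-1/2}$, the matrices $d_id_i^\top+\tau A$ are i.i.d. and positive semidefinite, with mean $I$ and norm at most $1+H/\tau$. By the matrix Chernoff bound [29], the average of $C(1+H/\tau)\log(2n/\delta)$ or more such matrices lies between $I/2$ and $2I$ with probability at least $1-\delta$.

On this event, $\hat S=N^{-1}\sum d_id_i^\top$ satisfies $S\preceq2\hat S+\tau A$ and $\hat S\preceq2\Sigma+\tau A$. Hence

$$\Sigma\preceq4\hat S+2(\tau+w)A,\qquad\Delta=\frac4z\hat S\preceq\frac8z\Sigma+\frac{4\tau}zA.$$

Both claims follow from $8\le8w\le z$. $\square$

**Lemma 10.** *As long as (4) has held in all completed calls, $A_0$ is good at the current epoch. Moreover, every matrix passed to Refine is good at the epoch in which its job was launched.*

*Proof.* We show by induction on time that the result $A_j$ of a job launched at $u$ satisfies

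$$A_+\preceq A_j\preceq(1+1/\Lambda)A_++5\Sigma_u,\qquad\Sigma_u\preceq z_jA_j.\tag{5}$$

The initial matrices satisfy (5) with $u=0$.

Consider the matrix $A_j$ in force at epoch $u$. Its job was launched at some $u_j\ge u-2^{j+1}$. That job used a version of $A_{j+1}$ launched at some $u_{j+1}\ge u_j-2^{j+2}$, and so on. Thus $u_i\ge u-2^{i+2}\ge u-8n$ for $j\le i\le J$. Iterating (5), and using $J+1\le\Lambda$, gives

$$\Sigma_{u_i}\preceq z_iA_j\quad(i\ge j),\qquad A_j\preceq5e\sum_{i\ge j}\Sigma_{u_i}.\tag{6}$$

In particular, $A_0$ is good at $u$.

Now consider a level $j$ job launched at $u$, and let $E_p$ be the value of $E$ after $p$ repetitions. The second part of (4) gives $E_{p+1}\preceq\frac34E_p+\Sigma_u+\frac1{4\Lambda}A_+$. Therefore

$$E_p\preceq(3/4)^pA_0+4\Sigma_u+A_+/\Lambda.\tag{7}$$

Together with (6), this proves (G2) for $A_++E_p$.

For $p=0$, (G1) is inherited from $A_0$. For $p\ge1$, the first part of (4) gives $\Sigma_u\preceq z_j(A_++E_p)$. This is (G1) at all levels $i\le j$, since $z_i\ge z_j$. At levels $i>j$, (G1) is inherited from $A_+$ by (6).

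Finally, (6) and Lemma 3(b) give $A_0\preceq C\Lambda n^2\Sigma_u$. Hence $(3/4)^\Lambda A_0\preceq\Sigma_u$, and (7) yields (5). $\square$

**Theorem 11.** *For a suitable $b=\tilde O(n^{4/3})$ and any $\eta\le1/b$, Algorithm 1 can be run with one query and $O(n^2+n\Lambda)$ operations per round, and $d_{TV}(\sigma_{t-1},\mu_{t-1})\le\varepsilon$ for all $t\le T$.*

*Proof.* We begin with the cost. Every call is stopped when it exhausts its budget, so the following bounds hold on every execution. One vector $d$ requires two samples and at most $2w_j\le4n^{1/3}$ steps. By Corollary 7, this is $\tilde O(n^{4/3})$ queries.

A level $j$ job therefore needs $\tilde O(2^jn^{4/3})$ queries, which we spread evenly over its $2^j$ epochs. It needs $\tilde O(2^jn^{10/3})$ operations, including its $O(\Lambda)$ matrix factorizations. Summing over the levels and the pool job, an epoch needs at most $b$ queries and $bn^2$ operations. We execute this work sequentially, ending a round's share after one query or $n^2$ operations. Doubling $b$ makes this schedule feasible. The rejection step adds $O(n\Lambda)$ operations per round.

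We turn to accuracy. In the ideal execution, the pool consists of independent samples from $\mu_s$ with $0\le t-1-s\le2b$. Each is accepted with probability at least $e^{-2}$, and the first accepted point has law exactly $\mu_{t-1}$. No point is accepted with probability at most $(1-e^{-2})^{8\Lambda}\le\delta$.

Couple the real and ideal executions call by call, and bound the probability of a first disagreement under the ideal law. There are at most $T$ calls of each kind. By Lemmas 9 and 10, all metrics are good except with probability $T\delta$.

In the ideal execution the seed is independent of all the matrices. At epoch $u$ its law is $\mu^{\max(u-1,0)}\le e\mu^u$. So a call to Sample with a good metric disagrees with probability at most $\delta$, by Corollary 7. The input to a step inside Refine has law $\mu^u$ conditionally on the metric, so that step disagrees with probability at most $\delta^2$.

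The total error is at most $(3T+1)\delta\le\varepsilon$. $\square$

## 4 Proofs

We use the following facts about a logconcave random vector $X$ with mean $m$ and covariance $\Sigma$.

- **Borell's lemma** [4]. If a seminorm satisfies $\mathbb P(\|X\|\le a)\ge2/3$, then $\mathbb P(\|X\|>ta)\le Ce^{-ct}$.
- **Inner ellipsoid** [19]. The support of $X$ contains $m+c\Sigma^{1/2}\mathbb B$.
- **Poincaré inequality** [13]. $\operatorname{Var}f(X)\le C\log(2n)\|\Sigma\|\,\mathbb E|\nabla f(X)|^2$.
- **Mean cost** [12]. If $X$ is exponential with parameter $\theta$, then $\langle\theta,m\rangle\le\min_{\mathcal K}\langle\theta,\cdot\rangle+n$.

***Proof of Lemma 3.*** (a) Let $f=\langle\theta'-\theta,\cdot\rangle$, and let the subscript $s\in[0,1]$ refer to the parameter $\theta+s(\theta'-\theta)$. Since $\frac d{ds}\mathbb E_sf=-\operatorname{Var}_sf$, we have $\int_0^1\operatorname{Var}_sf\,ds\le R$.

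Put $Z=\Sigma_s^{-1/2}(X-m_s)$. For a symmetric matrix $B$, the Poincaré inequality gives

$$\operatorname{tr}\big(B\,\Sigma_s^{-1/2}\dot\Sigma_s\Sigma_s^{-1/2}\big)=-\operatorname{Cov}_s(f,Z^\top BZ)\le C\sqrt{\Lambda\operatorname{Var}_sf}\;\|B\|_F .$$

Hence $\int_0^1\|\Sigma_s^{-1/2}\dot\Sigma_s\Sigma_s^{-1/2}\|_F\,ds\le C\sqrt{\Lambda R}$. This integral is the length of the path $\Sigma_s$ in the Riemannian metric on positive definite matrices. In that metric, the distance between the endpoints is $\|\log(\Sigma^{-1/2}\Sigma'\Sigma^{-1/2})\|_F$ [2, Chapter 6]. So the squared logarithms of the eigenvalues sum to at most $C\Lambda R$.

(b) The density ratio of the two distributions is at most $e^R$. By Borell's lemma, the event $|\langle a,X-m\rangle|>t\sqrt{a^\top\Sigma a}$ has probability at most $\min\{1,Ce^{R-ct}\}$ under the second distribution. Integrate against $2t\,dt$.

(c) This follows from the mean cost bound for $\theta$ and the definition of $R$. $\square$

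***Proof of Lemma 4.*** By (G1) and Lemma 3(a), $\Sigma_u\preceq ez_jA$ on a subspace of codimension at most $C\Lambda2^j$. So $\lambda_i\le ez_j$ whenever $i>C\Lambda2^j$. Take the largest such $j$. As $r\varphi(r)$ is nondecreasing, this gives $\lambda_i\le C\Lambda\varphi(i)$. If there is no such $j$, then $i\le C\Lambda$, and Lemma 3(b) gives $\lambda_i\le Cz_0\le C\Lambda\varphi(i)$. For later use we record that

$$\sum_{i\le r}\lambda_i\le C\Lambda^2r\varphi(r)\qquad(1\le r\le n).\tag{8}$$

Let $x_\circ$ be the average of the means $m_{u'}$ over $u'\in\mathcal U$. By convexity, $\mathcal K$ contains $x_\circ+\frac c{|\mathcal U|}\sum_{u'}\Sigma_{u'}^{1/2}\mathbb B$. By (G2), $\sum_{u'}\sqrt{a^\top\Sigma_{u'}a}\ge\sqrt{a^\top Aa/30}$ for every $a$. Comparing support functions proves the inclusion.

Lemma 3(b) and $\Sigma_{u_J}\preceq24A$ give $|m_{u'}-m_{u_J}|_{A^{-1}}\le Cn$ for all epochs $u'\in[u-8n,u]$. Hence $|x_\circ-m_u|_{A^{-1}}\le Cn$. Also $\mathbb E|X-m_u|^2_{A^{-1}}\le C\Lambda^2n$ by (8). This proves the second bound.

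Finally, $\langle\theta,\cdot\rangle-\min_{\mathcal K}\langle\theta,\cdot\rangle$ is nonnegative on $\mathcal K$ and has mean at most $n$. By Lemma 3(c), it is at most $9n$ at $x_\circ$. $\square$

***Proof of Lemma 6.*** Choose coordinates in which $Q=I$ and $\mu$ has mean zero. Let $X_0,Y_0,X_1,Y_1,\dots$ be the stationary chain with its auxiliary variables. Let $\bar\mu$ be the law of $Y_0$, and let $\gamma$ be the standard Gaussian measure.

We first bound the spectral gap. For a centered $f$, put $h(y)=\mathbb E[f(X_0)\mid Y_0=y]$. Then $\nabla h(y)=\operatorname{Cov}(f(X_0),X_0\mid y)$. The conditional law is 1-strongly logconcave, so its covariance is at most $I$, and $|\nabla h(y)|^2\le\operatorname{Var}(f\mid y)$. Poincaré constants are subadditive under convolution, so that of $\bar\mu$ is at most $1+C\Lambda\|\Sigma\|\le2$. Thus $\operatorname{Var}h\le2(\operatorname{Var}f-\operatorname{Var}h)$. Since $\operatorname{Var}h=\langle f,P_Qf\rangle$, the operator $P_Q$ has norm at most $2/3$ on centered functions.

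Next, given $X_1=x$, the variables $Y_0,Y_1$ are independent with law $N(x,I)$. Let $F$ be the density of $(Y_0,Y_1)$ with respect to $\gamma\otimes\gamma$. With $X'\sim\mu$,

$$F(y_0,y_1)=\mathbb Ee^{\langle y_0+y_1,X'\rangle-|X'|^2},\qquad\mathbb E[F(Y_0,Y_1)\mid X_1=x]=\mathbb Ee^{2\langle x,X'\rangle}.$$

By Borell's lemma, the last quantity is at most $C$ when $|\Sigma^{1/2}x|\le c$. Since $\mathbb E|\Sigma^{1/2}X_1|^2=\|\Sigma\|_F^2\le\Lambda^{-4}$, this condition fails with probability at most $Ce^{-c\Lambda^2}$.

Put $\delta_1=\delta^3$. Then $F(Y_0,Y_1)\le C/\delta_1$ except with probability $2\delta_1$. Also $\frac{d\bar\mu}{d\gamma}(Y_i)\ge\delta_1$ except with probability $\delta_1$, for each $i$. After removing mass at most $4\delta_1$, the law of $(Y_0,Y_1)$ is therefore dominated by $C\delta_1^{-3}\,\bar\mu\otimes\bar\mu$. The corresponding part of the law of $(X_0,X_2)$ is dominated by $C\delta_1^{-3}\,\mu\otimes\mu$.

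Apply $P_Q^{k-2}$ in the second variable. The law of $(X_0,X_k)$ is then within $C\delta_1+C\delta_1^{-3}(2/3)^{k-2}$ of $\mu\otimes\mu$. This is at most $\delta^2$ for $k\ge C\Lambda$. $\square$

***Proof of Lemma 8.*** The upper bound on the covariance is Jensen's inequality. For the lower bound, let $f=\langle a,\cdot-m_u\rangle$. Then

$$\langle f,(I-P_A)f\rangle=\mathbb E\operatorname{Var}(f(X)\mid Y)\le\mathbb E\langle a,X-Y\rangle^2=a^\top Aa.$$

As $s^k\ge1-k(1-s)$ on $[0,1]$, we get $\langle f,P_A^kf\rangle\ge a^\top(\Sigma_u-wA)a$ for $k\le w$. Averaging over pairs of times proves the first claim.

For the second claim, choose coordinates with $m_u=0$, $\Sigma_u=I$ and $A^{-1}=\operatorname{diag}(\lambda_i)$. Let $(S_t)$ be the semigroup of the reflected Langevin diffusion of $\mu^u$ in $\mathcal K$, whose Dirichlet form is $\mathbb E|\nabla h|^2$. It does not increase Lipschitz constants. Indeed, the drift is constant and $\mathcal K$ is convex, so two copies driven by the same Brownian motion never move apart [28].

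Apply $S_t$ coordinatewise to the identity map, and define

$$\mathsf T=\nabla\int_0^{t_0}S_t\,\mathrm{id}\,dt,\qquad\mathsf R=S_{t_0}\mathrm{id},\qquad t_0=C\Lambda^2.$$

Then $\|\mathsf T(x)\|\le t_0$ almost everywhere. The Poincaré inequality gives $\mathbb E\mathsf R_i(X)^2\le1/w$. For Lipschitz $h$,

$$\mathbb E[(X-\mathsf R(X))h(X)]=\mathbb E[\mathsf T(X)\nabla h(X)].\tag{9}$$

Along the stationary chain, write

$$X_l=\mathsf R(X_l)+\Xi_l+\Xi'_l,\qquad\Xi_l=\mathsf T(X_l)A^{-1}(Y_l-X_l).$$

This is a discrete form of the forward–backward decomposition of [22]. The vector $\Xi_l$ has mean zero given $X_l$ and the past, so the $\Xi_l$ are uncorrelated. Taking $h(x)=\exp(-\frac12|y-x|^2_{A^{-1}})$ in (9) shows that $\mathbb E[\Xi'_l\mid Y_l]=0$. Thus $\Xi'_l$ has mean zero given $Y_l$ and the future, and the $\Xi'_l$ are uncorrelated as well.

Let $\Pi$ be the projection onto a set of at most $r\le n$ coordinates. The matrix $\mathsf T^\top\Pi\mathsf T$ has rank at most $r$ and norm at most $t_0^2$. Therefore

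$$\mathbb E|\Pi\Xi_l|^2=\mathbb E\operatorname{tr}(A^{-1}\mathsf T^\top\Pi\mathsf T)\le t_0^2\sum_{i\le r}\lambda_i=\tilde O(r\varphi(r))$$

by (8). The same bound holds for $\Xi_l'$, since $\mathbb E|\Pi X_l|^2\le r\le r\varphi(r)$. Consequently

$$\mathbb E|\Pi\bar X|^2\le\min\big\{r,\ \tilde O(r\varphi(r)/w)\big\}.$$

The coordinates $r\le i<2r$ have $\lambda_i\le C\Lambda\varphi(r)$. Their contribution to $\mathbb E|\bar X|^2_{A^{-1}}$ is thus

$$\tilde O\big(\min\{r\varphi(r),\ r\varphi(r)^2/w\}\big).$$

If $r\le n^{1/3}$, the first term equals $n^{2/3}\le2n/w$. If $r\ge n^{1/3}$, the second equals $n/w$. Summing over $r=1,2,4,\dots$ completes the proof. $\square$

## A Implementing the proximal step

Here we prove Theorem 5. Change coordinates linearly so that $Q=I$. Each query then costs $O(n^2)$ operations. Let $g$ be the gauge of $\mathcal K$ about the origin, so that $e^{-C\Lambda}|x|\le g(x)\le e^{C\Lambda}|x|$.

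We use a wall stiffness $\beta=e^{C_1\Lambda}$, a noise level $\alpha=e^{-C_2\Lambda}$ and a numerical precision $h=e^{-C_3\Lambda}$. The absolute constants $C_1\ll C_2\ll C_3$ are chosen in this order. A quantity is *negligible* if these choices make it at most $e^{-C'\Lambda}$ for any prescribed constant $C'$. The procedure returns its input if it exceeds its budget or ends outside $\mathcal K$.

### A.1 A billiard with soft walls

Let $V$ be convex, with $|\langle\nabla V(x),x\rangle|\le e^{C\Lambda}$ on $\mathcal K$. For $r\ge1$, scaling and convexity give

$$\int_{r\mathcal K}e^{-V}\le\exp\big((r-1)e^{C\Lambda}\big)\int_{\mathcal K}e^{-V}.$$

Integrating in $r$ shows that, under the density proportional to $e^{-V-\beta(g-1)_+}$,

$$\mathbb P(g>1)+\mathbb E\,\beta(g-1)_+\le e^{C\Lambda}/\beta.\tag{10}$$

At negligible cost, we may therefore replace $\mu$ by the distribution proportional to $e^{-\langle\theta,x\rangle-\beta(g-1)_+}$. Let $X$ have this law, and let $Y=X+G$ with $G$ standard Gaussian. Given $Y=y$, we must produce a point that is nearly independent of $X$ and has density

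$$p(x)\propto e^{-V(x)-\beta(g(x)-1)_+},\qquad V(x)=\langle\theta,x\rangle+\tfrac12|x-y|^2 .$$

The inner ball and the mean cost bound give $\rho|\theta|\le M+n$. Set $\omega=4\Lambda M/\rho$. Since $\nabla V(X)=\theta-G$, Borell's lemma and Gaussian tail bounds show that

$$|\nabla V(x)|\le\omega,\qquad|x-x_\circ|+|\langle\nabla V(x),x-x_\circ\rangle|\le\Lambda^4M\tag{11}$$

holds at $x=X$ except with probability $e^{-c\Lambda^2}$. Discarding a negligible set, we fix a value $y$ such that $|y|\le e^{C\Lambda}$ and (11) fails with $p$-probability at most $e^{-c\Lambda^2}$.

Add one coordinate. For $\xi=(x,s)\in\mathbb R^{n+1}$, define

$$W(\xi)=\beta(g(x)-1)_++\beta(V(x)-\omega s)_+,\qquad\pi(\xi)\propto e^{-\omega s-W(\xi)}.$$

The function $W$ is convex. Under $\pi$, the point $x$ has law $p$. The height $a=\omega s-V(x)$ is independent of $x$, with density proportional to $e^{-a-\beta(-a)_+}$. By (10), $\pi(W>0)$ and $\mathbb E_\pi W$ are negligible.

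The particle flies according to $\dot\xi=v$, $\dot v=(0,-\omega)$. In particular, $x$ moves along straight lines. Collisions occur at rate $\langle v,\nabla W(\xi)\rangle_+$, as in [3]. At a collision, let $\mathbf n=\nabla W/|\nabla W|$ and let $\Pi$ be the projection onto $\mathbf n^\perp$. The velocity becomes

$$v'=-R\,\mathbf n+\Pi\big(\sqrt{1-\alpha^2}\,v+\alpha\zeta\big).$$

Here $\zeta$ is standard Gaussian and, as in [23], $R$ has density $re^{-r^2/2}$ on $r>0$. Velocities have densities, so almost surely $W$ is differentiable at almost every point of each flight.

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^{n+1}$. Then $\pi\otimes\gamma$ is invariant, by the following time reversal. A flight preserves volume and the energy $\omega s+|v|^2/2$, and along it

$$e^{-W(\text{start})-\int(\dot W)_+}=e^{-W(\text{end})-\int(-\dot W)_+}.$$

At a collision, the measure $\langle v,\mathbf n\rangle_+\gamma(dv)\,\mathbb P(dv'\mid v)$ is symmetric under $(v,v')\mapsto(-v',-v)$. So, starting from $\pi\otimes\gamma$, the measure on paths with exactly $k$ collisions is invariant under reversal of time and velocities.

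Summing over $k$, the law at time $t$ on the event of no explosion is at most $\pi\otimes\gamma$. The expected number of collisions per unit time is therefore at most $\mathbb E|v||\nabla W|\le\beta e^{C\Lambda}$. Hence there is no explosion, and invariance follows.

A *stage* draws $v\sim\gamma$ and runs the dynamics for an independent exponential time of rate $\lambda$, a small absolute constant. The procedure starts from $x_0=X+\alpha\zeta$, with a height drawn from the density above. It runs $C\Lambda$ stages and returns $x$.

For the analysis, we instead let $\xi_0=(x_0,s_0)\sim\pi$ and $X=x_0+\alpha\zeta$. The two joint laws differ by at most $\alpha\sqrt n\int|\nabla p|\le\alpha\beta e^{C\Lambda}$, which is negligible. The process is now stationary.

### A.2 Forgetting the starting point

Let $q_k$ be the law of the position after $k$ stages, given $X$, and put $I_k=\mathbb ED(q_k\|\pi)$. Since $p$ is 1-strongly logconcave, its covariance is at most $I$, and so $I_0\le n/(2\alpha^2)$. Each $q_k$ has a bounded density with respect to $\pi$, which justifies the integrations below. We write $\mathcal W$ for the quadratic Wasserstein distance.

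**Lemma 12.** $\mathbb E\mathcal W(q_k,\pi)^2\le CI_k+\text{negligible}$.

*Proof.* Write the height as $\Phi(r)$, where $r$ is standard normal and $\Phi$ is increasing. The density of the height is at least the smaller of its two tail probabilities. Hence $\Phi'(r)\le C(1+|r|)$.

In the coordinates $(x,r)$, the measure $\pi$ is 1-strongly logconcave. Talagrand's inequality [30] gives a coupling of $q_k$ and $\pi$ with mean squared distance at most $2D(q_k\|\pi)$ in these coordinates.

The map $(x,r)\mapsto(x,(V(x)+\Phi(r))/\omega)$ is $C$-Lipschitz on the convex set $\{|\nabla V|\le\omega,\ |r|\le\Lambda\}$. After averaging over $X$, both marginals of the coupling are $\pi$. Each leaves this set with probability at most $e^{-c\Lambda^2}$ and has fourth moment at most $e^{C\Lambda}$. Cauchy–Schwarz bounds the remaining contribution. $\square$

**Lemma 13.** $I_{k+1}\le\frac67I_k+\text{negligible}$.

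*Proof.* Condition on $X$. Let $(\xi,v)$ be the state at the end of the stage, and put $q=q_{k+1}$. Let $H_\xi=D(q\|\pi)$, and let $H_v$ be the mean relative entropy, with respect to $\gamma$, of the law of $v$ given $\xi$. Invariance and the chain rule give

$$H_\xi+H_v\le D(q_k\|\pi).\tag{12}$$

Put $\Theta=\mathbb E[vv^\top\mid\xi]$. Gaussians maximize entropy under moment constraints, so

$$\mathbb E\big|\mathbb E[v\mid\xi]\big|^2\le2H_v,\qquad\mathbb E\big[\operatorname{tr}\Theta-(n+1)-\log\det\Theta\big]\le2H_v.\tag{13}$$

Let $\pi_0$ be $\pi$ conditioned on the compact convex set

$$\Omega=\{W=0,\ \omega s\le\max_{\mathcal K}V+\Lambda^2\}.$$

Since $\pi(\Omega^c)$ is negligible, so are $D(\pi_0\|\pi)$ and $\mathcal W(\pi_0,\pi)$. By the theorems of Brenier and McCann [30], there is a convex function $\psi$ on $\mathbb R^{n+1}$, with gradients in $\Omega$, such that $\nabla\psi$ transports $q$ optimally to $\pi_0$. Its Alexandrov Hessian satisfies $q=\pi_0(\nabla\psi)\det\nabla^2\psi$, $q$-almost everywhere.

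Following [20], consider $f(\xi,v)=\langle v,\xi-\nabla\psi(\xi)\rangle$, at first with $\psi$ mollified. It has mean zero at the start of the stage. If $\mathcal L$ is the generator, Dynkin's formula therefore gives $\lambda\mathbb Ef=\mathbb E\mathcal Lf$ at the end of the stage.

The flight contributes $|v|^2-v^\top\nabla^2\psi\,v-\omega(s-\partial_s\psi)$ to $\mathcal Lf$. At a collision, the mean change of velocity is a nonnegative multiple of $-\nabla W$, plus a vector of length at most $\alpha^2|v|$. The first part contributes a nonpositive term, because

$$\langle\nabla W(\xi),\xi-\nabla\psi\rangle\ge W(\xi)-W(\nabla\psi)=W(\xi)\ge0.$$

The second part contributes at most $\mathcal E=\alpha^2\,\mathbb E[|v|^2|\nabla W|(|\xi|+e^{C\Lambda})]$.

Remove the mollification, using Fatou's lemma for the Hessian term. With the first part of (13), we obtain

$$-\lambda\mathcal W(q,\pi_0)\sqrt{2H_v}\le\mathbb E\big[\operatorname{tr}\Theta-\operatorname{tr}(\Theta\nabla^2\psi)\big]-\omega(\mathbb E_qs-\mathbb E_{\pi_0}s)+\mathcal E .$$

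Now $\operatorname{tr}(\Theta\nabla^2\psi)\ge n+1+\log\det\Theta+\log\det\nabla^2\psi$. The change of variables formula gives

$$\mathbb E\log\det\nabla^2\psi+\omega(\mathbb E_qs-\mathbb E_{\pi_0}s)=H_\xi-\mathbb E_qW-D(\pi_0\|\pi).$$

Combining these with the second part of (13) yields

$$H_\xi\le3H_v+\tfrac12\lambda^2\mathcal W(q,\pi_0)^2+\mathbb E_qW+D(\pi_0\|\pi)+\mathcal E .$$

Average over $X$. The state then has law $\pi\otimes\gamma$, so the last three terms are negligible. By (12) and Lemma 12,

$$4I_{k+1}\le3I_k+C\lambda^2I_{k+1}+\text{negligible}.$$

Choose $\lambda$ so that $C\lambda^2\le1/2$. $\square$

After $C\Lambda$ stages, $I_k$ is negligible. By Pinsker's inequality, the conditional law of the output given $X$ is, on average, within negligible distance of $p$.

### A.3 The number of collisions

**Lemma 14.** *Except with negligible probability, a stage has $\tilde O(M/\rho)$ collisions.*

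*Proof.* By stationarity, all of the following hold outside a negligible event.

- The duration $t$ is at most $\Lambda^2$, and $\int_0^t|v|^2=\tilde O(n)$. The second bound follows by applying Jensen's inequality to $\exp(\frac1{4t}\int_0^t|v|^2)$.
- At both ends of the stage, $|v_s|\le\Lambda$ and $|\langle v_x,x-x_\circ\rangle|=\tilde O(M)$.
- Condition (11) holds at every collision. Indeed, the expected number of violations is at most $\beta e^{C\Lambda-c\Lambda^2}$.
- The tangential velocity changes have negligible total length. Its expectation is at most $\alpha\beta e^{C\Lambda}$.

Apart from the tangential change, collision $i$ subtracts from $v$ the vector

$$\iota_i\mathbf n_i=a_i(\nabla g(x_i),0)+b_i(\nabla V(x_i),-\omega).$$

Here $\iota_i\ge R_i$ and $a_i,b_i\ge0$, and $a_i>0$ only if $x_i\notin\mathcal K$.

The total change in $v_s$ is $-\omega t+\omega\sum b_i$, up to a negligible term. Hence $\sum b_i\le t+2$. Similarly, the total change in $\langle v_x,x-x_\circ\rangle$ is

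$$\int_0^t|v_x|^2-\sum_ia_i\langle\nabla g(x_i),x_i-x_\circ\rangle-\sum_ib_i\langle\nabla V(x_i),x_i-x_\circ\rangle .$$

For $x_i\notin\mathcal K$, the inner ball gives $\langle\nabla g(x_i),x_i-x_\circ\rangle\ge\rho|\nabla g(x_i)|$. Therefore $\sum a_i|\nabla g(x_i)|=\tilde O(M/\rho)$, and

$$\sum_iR_i\le\sum_ia_i|\nabla g(x_i)|+2\omega\sum_ib_i=\tilde O(M/\rho).$$

The $R_i$ are i.i.d., and the first $N$ of them sum to at least $N/2$ except with probability $e^{-cN}$. This bounds the number of collisions. $\square$

### A.4 Simulation with the oracle

It remains to simulate each flight and collision with $\tilde O(1)$ queries. We couple the simulation to the exact stationary process one flight at a time, so that the errors add in total variation.

*Collision times.* Along a flight, $t\mapsto W(\xi_t)$ is convex, because $x_t$ is affine and $s_t$ is concave. Outside a negligible event, it is $\beta e^{C\Lambda}$-Lipschitz on $[0,\Lambda^2]$. The collision occurs when the nondecreasing function

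$$\Psi(t)=W(\xi_t)-\min_{t'\le t}W(\xi_{t'})$$

reaches an independent standard exponential variable. Bisection for $g$ and ternary search for the minimum evaluate $\Psi$ to precision $h^2$ with $\tilde O(1)$ queries.

Divide time into cells of length $h$. Find the cell of the collision by binary search, and choose a uniform time in it. The cell is wrong with probability at most $C\Lambda^2h$. The true density $\Psi'e^{-\Psi}$ has variation at most $\beta e^{C\Lambda}$, so making it uniform within cells costs at most $h\beta e^{C\Lambda}$.

*Normals.* One query decides whether $g(x)>1$. If so, find by bisection a point $x'$ just outside $\mathcal K$ on the ray through $x$. Scale the oracle's separating vector $\hat a$ so that $\langle\hat a,x'\rangle=1$. With sufficient precision,

$$\langle\hat a,\cdot\rangle\le1\text{ on }\mathcal K,\qquad\langle\hat a,x\rangle\ge g(x)-h^2.\tag{14}$$

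Thus $g(\cdot)\ge g(x)+\langle\hat a,\cdot-x\rangle-h^2$, and for each coordinate vector $e_i$,

$$|\hat a_i-\partial_ig(x)|\le Ch+\frac{g(x+he_i)-2g(x)+g(x-he_i)}h.\tag{15}$$

The fraction has integral at most $2h\operatorname{Lip}(g)$ along every line parallel to $e_i$. The maximum of $p$ on such a line is at most the integral of $|\partial_ip|$ along it. So the mean of the fraction under $p$ is at most $2h\operatorname{Lip}(g)\int|\partial_ip|\le h\beta e^{C\Lambda}$.

At collisions, $|\nabla W|\ge e^{-C\Lambda}$. Outside a negligible event, the collision rate is at most $\beta e^{C\Lambda}$. The errors in the unit normals therefore have expected sum at most $h\beta^2e^{C\Lambda}$.

Changing $\mathbf n$ rotates the law of $v'$ and shifts the mean of its Gaussian part. The density $k$ of $v'$ satisfies $\int(1+|v'|)|\nabla k|\le e^{C\Lambda}/\alpha$. So this law is $(e^{C\Lambda}/\alpha)$-Lipschitz in $\mathbf n$ in total variation, and the total error is negligible. Together with Sections A.2 and A.3, this proves Theorem 5. $\square$

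*Other oracles.* Separating hyperplanes were used only to obtain (15). With a membership test alone, difference quotients of $g$ also satisfy (15), at a cost of $\tilde O(n)$ queries per collision. This gives $b=\tilde O(n^{7/3})$.

With a $\nu$-self-concordant barrier $F$, take $x'$ just inside $\mathcal K$ on the ray through $x$, and set

$$\hat a=\frac{\nabla F(x')}{\nu+\langle\nabla F(x'),x'\rangle}.$$

The standard inequality $\langle\nabla F(x'),\cdot-x'\rangle\le\nu$ on $\mathcal K$ gives the first part of (14). For the second, let $f(t)=F(tx/g(x))$. Dikin ellipsoids lie in $\mathcal K$, so $f''(t)\ge(1-t)^{-2}$. The same standard inequality at the origin gives $f'(0)\ge-\nu\kappa$. Hence $f'(t)\ge(1-t)^{-1}-1-\nu\kappa$, and $O(\Lambda+\log\nu)$ bisection steps make $\langle\nabla F(x'),x'\rangle$ large enough for (14) to hold.
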